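# Surjectivity of shallow ReLU networks with two outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is surjective if every target output is produced by some input. For ReLU networks with one hidden layer, deciding surjectivity is NP-complete when there is one output, and $\Pi_2^P$-complete when the number of outputs may grow. Froese, Grillo and Skutella suggested that two outputs might already give $\Pi_2^P$-completeness, and this case has remained open. We prove that they do. We first construct shallow networks whose range is the plane with a prescribed family of holes removed. We then use the holes to encode a quantified Boolean formula. The problem stays hard for integer weights of absolute value at most four. It also stays hard under the promise that small perturbations of the weights do not change the answer. Next, we show that biases are essential: without them, polynomially many linear pieces cover the range, and the two-output problem is NP-complete. Finally, we determine the complexity for every fixed depth and number of outputs, with and without biases.

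## 1 Introduction

Surjectivity of a network $f$ means that $f(\xi)=y$ is solvable for every $y$. For a generative model it means that any output, including an undesirable one, can be elicited [4]. We study how hard it is to decide this property from the weights.

With one output the range is an interval, so it suffices to exhibit two rays along which $f$ tends to $+\infty$ and $-\infty$. With many outputs, each output can represent one universal variable of a quantified formula. Neither argument applies to two outputs. A hardness proof must place exponentially many possible counterexamples in a plane, and it must cover the rest of the plane without covering any of them. A deep network can use one layer to switch between these two tasks. In a network with one hidden layer, the contributions of the neurons are simply added, and an unbounded contribution tends to fill the holes left by the others.

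### 1.1 Our contribution

**(A)** We construct shallow networks with two outputs whose range omits exactly the region between two graphs. The upper graph is obtained by minimizing another shallow network over a box, so it can have exponentially many pieces (Section 2).

**(B)** We prove that surjectivity with one hidden layer and two outputs is $\Pi_2^P$-complete (Section 3). This confirms the suggestion in [2] and settles Open Problem 1 of [1]. Hardness requires neither large weights nor instances on the boundary between the two answers.

**(C)** We prove that the range of a shallow bias-free network with two outputs is covered by polynomially many linear pieces. Surjectivity for these networks is therefore in NP. In the classification by depth, outputs and biases, this is the only exception to $\Pi_2^P$-completeness with more than one output (Section 4).

### 1.2 Related works

Froese, Grillo and Skutella [2, Section 5] proved that surjectivity is NP-complete for one hidden layer and one output, even without biases. They asked for the complexity with two or more outputs, and suggested $\Pi_2^P$-completeness. The closest result to ours is [1], which proves $\Pi_2^P$-completeness for one hidden layer when the input and output dimensions are equal and grow. That reduction uses one output per universal variable, and the two-output case is left open there. Jiang and Haghtalab [4] use degree theory to show that several common architectures are almost always surjective.

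Some of our ingredients are standard. Boolean constraints are encoded by ReLU gadgets as in the verification literature [5, 7]. Stable values come from dimension theory [3], and we detect them with the Poincaré–Miranda theorem [6]. The main new steps are Proposition 1 and Theorem 2. The $\Pi_2^P$ upper bound and the easier cases of deeper networks are included for completeness, with no claim of priority.

### 1.3 Networks considered and notation

Write $[t]_+=\max\{t,0\}$. A network with $\ell$ hidden layers and $k$ outputs is a composition of $\ell$ maps $\xi\mapsto[W\xi+c]_+$, followed by a linear map into $\mathbb R^k$. It is *bias-free* if every $c$ is zero. It is *shallow* if $\ell=1$, that is,

$$f(\xi)=\sum_{i=1}^N v_i\,[w_i\cdot\xi+c_i]_+,\qquad \xi\in\mathbb R^d,\quad v_i\in\mathbb R^k .$$

In decision problems, the weights and biases are rational numbers written in binary. The input dimension and the widths are part of the instance. The range of a network is a finite union of polyhedra, and hence is closed.

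For shallow $f$, deleting the biases gives the network $f_\infty(\xi)=\lim_{t\to\infty}f(t\xi)/t$. The difference $f-f_\infty$ is bounded.

An *absolute-value network* is a sum $\sum_i v_i|w_i\cdot\xi+c_i|$. We allow $w_i=0$, which provides constant terms. Since $|t|=[t]_++[-t]_+$, such a sum is a shallow network. We often use the identity

$$[\,|u|-|v|\,]_+=\tfrac12|u+v|+\tfrac12|u-v|-|v|. \tag{1.1}$$

## 2 Shallow networks with prescribed holes in their range

In this section we describe a map into the plane and compute its range. We also record which values survive perturbation.

**Definition 1 (Stable value).** A point $y$ is a *stable value* of a continuous map $F:\mathbb R^d\to\mathbb R^2$ if there are a compact set $Q$ and $\varepsilon>0$ such that every continuous map within $\varepsilon$ of $F$ on $Q$ takes the value $y$ on $Q$.

Let $g:\mathbb R\times\mathbb R^n\to\mathbb R$ and $q:[0,\infty)\to\mathbb R$. For $(s,r,z)\in\mathbb R\times\mathbb R\times\mathbb R^n$, put $a=|s|$, $b=|r|$, and

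$$Z_j=\sum_{i=1}^n[\,|z_i|-ja\,]_+\quad(j=1,2),\qquad T=a-b-[a-2b]_++[b-2a]_+ .$$

Define $F=(X,Y)$ by

$$
\begin{aligned}
X&=\max\{a-2b,\;b-2a\}-Z_1,\\
Y&=g(s,z)+q(b)-q(0)+K(Z_1-2Z_2)+K'T .
\end{aligned}\tag{2.1}
$$

The maximum equals $a-2b+3[b-a]_+$. Thus, by (1.1), if $g$ and $r\mapsto q(|r|)$ are absolute-value networks, then so is $F$, with $O(n+1)$ additional neurons.

**Proposition 1.** *Let $g$ and $q$ be $\Lambda$-Lipschitz in the $\ell^1$ norm, where $\Lambda>0$, and suppose that $q(0)=g(0,0)$. Let $K\ge(n+3)\Lambda$ and $K'\ge(2n+2)K$. For $x\ge0$ set*

$$m(x)=\min\{g(s,z):\ |s|=x,\ \|z\|_\infty\le x\}.$$

*Then the following hold.*

*(i) The range of $F$ is $\mathbb R^2\setminus\{(x,y):x>0,\ q(x)<y<m(x)\}$.*

*(ii) Every point $(x,y)$ with $x<0$ is a stable value. For $x\ge0$, it is a stable value whenever $y>m(x)$ or $y<q(x)$.*

*(iii) The only preimage of $(0,q(0))$ is the origin.*

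The proof is in Appendix A. To see the idea, take $z=0$. The map $(X,T)$ wraps the quadrant $a,b\ge0$ once around the origin and sends both edges to the positive horizontal axis. The terms $g$ and $q$ move these two edges independently. The variables $z_i$ are free to lower the upper edge while $|z_i|\le|s|$. When they leave this box, $Z_1$ and $Z_2$ push the output away from the opening between the edges.

## 3 Hardness for two outputs

Proposition 1 turns surjectivity into the assertion that $m(x)\le q(x)$ for every $x$. Since $m$ is a minimum, this assertion has the form "for every $x$ there is $z$". The binary digits of the single number $x$ can carry all the universal variables.

**Theorem 1.** *Deciding whether a shallow ReLU network $f:\mathbb R^d\to\mathbb R^2$ is surjective is $\Pi_2^P$-complete under polynomial-time many-one reductions. It remains $\Pi_2^P$-hard under either of the following restrictions.*

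*(a) All weights and biases are integers of absolute value at most $4$, and each neuron depends on at most three inputs.*

*(b) All networks whose parameters lie in some open neighbourhood of the given parameters have the same answer.*

*In both cases one may also require that $|f(\xi)|\to\infty$ as $|\xi|\to\infty$.*

The proof is in Appendix B. Unless $\mathrm{NP}=\Pi_2^P$, it follows that surjectivity with two outputs has no efficiently checkable certificates. The construction also shows that the range can be geometrically complicated.

**Corollary 1.** *For every $p\ge1$ there is a shallow network with $O(p)$ neurons and two outputs such that the complement of its range has at least $2^{p-1}$ connected components.*

**Remark 1.** With one output, $f$ is surjective if and only if $f_\infty$ is [2]. In our reduction, $f_\infty$ is surjective for every instance, whatever the answer for $f$.

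## 4 Bias-free networks and the full classification

### 4.1 Two outputs without biases

The range of a bias-free network is a cone, so it is described by a set of directions. Along a path in the input space, the output direction varies continuously until the output vanishes. The zero set may disconnect the input space, however, so continuity alone does not give a short description of the range.

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R^2$ be a shallow bias-free network with $N\ge1$ neurons. There are $O(N^9)$ polyhedral cones, on each of which $f$ is linear, whose images cover the range of $f$. The implied constant is absolute. Surjectivity of such networks is in NP.*

The proof is in Appendix C. We identify polynomially many distinguished output directions. We then show that a generic output direction can be joined to one of them using only $O(N)$ linear pieces.

### 4.2 All depths and output dimensions

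**Theorem 3.** *For fixed $\ell\ge1$ and $k\ge1$, surjectivity of ReLU networks with $\ell$ hidden layers and $k$ outputs is complete for the class in the following table.*

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $\ell=1$, bias-free | NP | NP | $\Pi_2^P$ |
| $\ell=1$, biases allowed | NP | $\Pi_2^P$ | $\Pi_2^P$ |
| $\ell\ge2$, either convention | NP | $\Pi_2^P$ | $\Pi_2^P$ |

The proof is in Appendix D.

**Remark 2.** The table also holds for the leaky ReLU $\sigma(t)=[t]_+-\lambda[-t]_+$ with fixed rational $\lambda\in(0,1)$. Indeed, $[t]_+=(\sigma(t)+\lambda\sigma(-t))/(1-\lambda^2)$, so each activation simulates the other at twice the width.

## 5 Discussion

Theorem 1(b) shows that hardness is not caused by exact relations among the weights. It does not give a useful lower bound on the size of the allowed perturbation, and the holes in our instances can be exponentially small. The complexity under random perturbations of inverse-polynomial size is a separate question. We have also made no attempt to optimize the exponent in Theorem 2.

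## 6 Conclusion

One hidden layer and two outputs suffice to make surjectivity $\Pi_2^P$-complete. Removing the biases lowers the complexity to NP-completeness. Either a third output or a second hidden layer restores $\Pi_2^P$-completeness.

# Appendix

## A Proof of Proposition 1 in Section 2

The definitions give

$$Z_2>0\ \Longrightarrow\ Z_1>a,\qquad Z_1-Z_2\le na,\qquad \|z\|_1\le Z_1+na. \tag{A.1}$$

**The omitted region.** Suppose that $X=x\ge0$. There are two cases, according to which term attains the maximum in (2.1).

Suppose first that $a=x+2b+Z_1$. Then $T=b$, and $Z_2=0$ by (A.1). Move $s$ toward zero until its absolute value is $x$, and clip each $z_i$ to $[-x,x]$. This changes $(s,z)$ in $\ell^1$ norm by at most

$$(n+1)(a-x)+Z_1=(2n+2)b+(n+2)Z_1 .$$

The resulting point is admissible in the definition of $m(x)$. Since $q(b)-q(0)\ge-\Lambda b$, we obtain

$$
Y\ge m(x)+\big(K-(n+2)\Lambda\big)Z_1+\big(K'-(2n+3)\Lambda\big)b
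\ge m(x)+\Lambda(Z_1+b). \tag{A.2}
$$

Suppose next that $b=x+2a+Z_1$. Then $T=-a$. The Lipschitz bounds and (A.1) give

$$g(s,z)-q(0)\le\Lambda\big((n+1)a+Z_1\big),\qquad q(b)\le q(x)+\Lambda(2a+Z_1),$$

as well as $Z_1-2Z_2\le2na-Z_1$. Hence

$$
Y\le q(x)+(2\Lambda-K)Z_1+\big((n+3)\Lambda+2nK-K'\big)a
\le q(x)-\Lambda(Z_1+a). \tag{A.3}
$$

Thus $F$ omits the region in (i). Also $m(0)=q(0)$. If $F=(0,q(0))$, either case forces $a=b=Z_1=0$, and then $z=0$. This proves (iii).

**Stable values.** The Poincaré–Miranda theorem [6] says that a continuous map from a rectangle to $\mathbb R^2$ has a zero if, for $i=1,2$, its $i$th coordinate has opposite signs on the two sides perpendicular to the $i$th axis. Strict sign conditions persist under small uniform perturbations.

To show that $(x_0,y_0)$ is stable, it therefore suffices to find a continuous family of inputs $\xi(x,\tau)$, for $x$ near $x_0$ and $\tau\in[\tau_1,\tau_2]$, with two properties:

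- $X(\xi(x,\tau))=x$;
- $y_0$ lies strictly between $Y(\xi(x_0,\tau_1))$ and $Y(\xi(x_0,\tau_2))$.

The theorem then applies on a sufficiently thin rectangle.

*Case $x_0\ge0$ and $y_0>m(x_0)$.* Let $(\epsilon x_0,z_0)$ attain $m(x_0)$, where $\epsilon\in\{\pm1\}$. Take

$$\xi(x,\tau)=\big(\epsilon(x+2\tau),\ \tau,\ z_0\big).$$

For $\tau>0$ and $|x-x_0|\le\tau$, we have $a\ge b$ and $a\ge\|z_0\|_\infty$, so $X=x$. At $x=x_0$, the value of $Y$ tends to $m(x_0)$ as $\tau\downarrow0$. By (A.2), it tends to $+\infty$ as $\tau\to\infty$.

*Case $x_0\ge0$ and $y_0<q(x_0)$.* Take $\xi(x,\tau)=(\tau,x+2\tau,0)$. Again $X=x$ for $\tau>0$ and $|x-x_0|\le\tau$. At $x=x_0$, the value of $Y$ tends to $q(x_0)$ as $\tau\downarrow0$. By (A.3), it tends to $-\infty$ as $\tau\to\infty$.

*Case $x_0<0$.* For $x<0$ and $\tau\in\mathbb R$, take

$$\xi(x,\tau)=\big(-x+|\tau|+[\tau]_+,\ -x+|\tau|+[-\tau]_+,\ 0\big).$$

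Then $X=x$ and $T=\tau$. The function $Y-K'\tau$ is $3\Lambda$-Lipschitz in $\tau$. Since $K'>3\Lambda$, we have $Y\to\pm\infty$ as $\tau\to\pm\infty$.

This proves (ii). Setting $\tau=0$ and $x=x_0$ in the first two families gives the values $(x_0,m(x_0))$ and $(x_0,q(x_0))$. This completes (i). ∎

## B Details of Section 3

### B.1 Membership in $\Pi_2^P$

This argument applies to any depth and number of outputs. We use [8, Theorem 10.2]: if a rational polyhedron in $\mathbb R^d$ is described by inequalities each of bit size at most $B$, it is generated by points and rays each of size polynomial in $d$ and $B$, and conversely. These bounds do not depend on the number of inequalities or generators.

Each activation pattern defines a closed polyhedron on which $f$ is affine, with coefficients of polynomial size. Its image is therefore described by inequalities of polynomial size.

An omitted point violates one such inequality for each nonempty image. The corresponding open half-spaces have nonempty intersection, and this intersection is disjoint from the range. Its closure is a full-dimensional polyhedron with generators of polynomial size. Averaging $k+1$ affinely independent points of polynomial size in that polyhedron gives an interior point of polynomial size.

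Thus $f$ is surjective if and only if, for every rational $y$ of a suitable polynomial size, there is an activation pattern for which $f(\xi)=y$ is feasible. The last condition is a linear program.

### B.2 Encoding a quantified formula

Let $\Phi$ be a CNF formula in $n_0$ variables, with three distinct variables in each of its $J$ clauses. Let $1\le p\le n_0$, and write truth values as $\pm1$. Call $\alpha\in\{\pm1\}^p$ *good* if it extends to a satisfying assignment of $\Phi$. Deciding whether every $\alpha$ is good is $\Pi_2^P$-complete [9, 10].

Put

$$x_\alpha=2+\sum_{j=1}^p2^{-j}\alpha_j .$$

Consecutive points $x_\alpha$ are $2^{1-p}$ apart, and the intervals $|x-x_\alpha|\le2^{-p}$ tile $[1,3]$.

Let $z=(\beta,\rho,u)\in\mathbb R^{n_0}\times\mathbb R^p\times\mathbb R^2$, so that $n=n_0+p+2$. The coordinates $u$ are needed only in Section B.4. Let $S_h(\beta)$ be the sum of the three literals of clause $h$, each read as $\beta_i$ or $-\beta_i$. With the abbreviation $\rho_0=s-2$, define

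$$
\begin{aligned}
g(s,z)={}&\sum_{i=1}^{n_0}\operatorname{dist}(\beta_i,\{\pm1\})
+\sum_{h=1}^J\operatorname{dist}(S_h(\beta),[-1,3])\\
&+\sum_{j=1}^p|\rho_j-2\rho_{j-1}+\beta_j|
+\operatorname{dist}(\rho_p,[-1,1]).
\end{aligned}
$$

This is an absolute-value network, because

$$\operatorname{dist}(t,\{\pm1\})=|t-1|+|t+1|-|t|-1$$

and

$$\operatorname{dist}(t,[t_1,t_2])=\tfrac12\big(|t-t_1|+|t-t_2|-(t_2-t_1)\big).$$

It is nonnegative, and it is $L$-Lipschitz in $\ell^1$ for $L=2(n_0+J+p+1)$. Let $m$ be as in Proposition 1.

**Lemma 1.** *If $\alpha$ is good, then $m(x)=0$ whenever $|x-x_\alpha|\le2^{-p}$. If $\alpha$ is not good, then $m(x)\ge2^{-p}$ whenever $|x-x_\alpha|\le2^{-p-1}$.*

*Proof.* If $\alpha$ is good, let $\beta$ be a satisfying extension. Set $s=x$, $u=0$, $\rho_p=2^p(x-x_\alpha)$, and $\rho_{j-1}=(\rho_j+\alpha_j)/2$. This recursion gives $\rho_0=x-2$, as required. Then $g=0$ and $\|z\|_\infty\le1\le x$.

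Now suppose that $g(s,z)<2^{-p}$, where $|s|=x$ and $|x-x_\alpha|\le2^{-p-1}$. Round $\beta$ to a nearest sign vector $\sigma$, and put $e=\|\beta-\sigma\|_1$. If $\sigma$ falsified clause $h$, then $S_h(\beta)\le-3+e$, giving $g\ge e+(2-e)=2$. Hence $\sigma$ satisfies $\Phi$, and $\alpha'=(\sigma_1,\dots,\sigma_p)$ is good.

Write $e_j=\rho_j-2\rho_{j-1}+\beta_j$. Telescoping gives

$$s-x_{\alpha'}=\sum_{j=1}^p2^{-j}(\beta_j-\sigma_j-e_j)+2^{-p}\rho_p .$$

Therefore

$$|s-x_{\alpha'}|\le2^{-p}+\tfrac12g(s,z)<3\cdot2^{-p-1}.$$

Since $x_{\alpha'}>1$, this implies $s>0$, so $s=x$. It follows that $|x_\alpha-x_{\alpha'}|<2^{1-p}$. Thus $\alpha=\alpha'$ is good. ∎

### B.3 Proof of Theorem 1(a) and Corollary 1

Fix $\eta\in\{0,2^{-p-1}\}$ and put $R=g(0,0)+(n+1)L+1$. Let $q$ interpolate linearly between

$$q(0)=g(0,0),\qquad q(\tfrac12)=R,\qquad q(1)=q(3)=\eta,$$

and let it have slope $R$ on $[3,\infty)$. By (1.1), $r\mapsto q(|r|)$ is an absolute-value network. Define $F$ by (2.1), with

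$$\Lambda=2R,\qquad K=(n+3)\Lambda,\qquad K'=(2n+2)K .$$

The network $F$ is computable in polynomial time and satisfies the hypotheses of Proposition 1.

**If every $\alpha$ is good, then $F$ is surjective.** By Lemma 1, $m=0$ on $[1,3]$. We compare $m$ and $q$ on the remaining intervals.

- For $0<x\le\frac12$, we have $m(x)\le g(x,0)\le g(0,0)+Lx<q(x)$.
- For $\frac12\le x\le1$, multiply a minimizer for $m(1)$ by $x$. This gives $m(x)\le(n+1)L(1-x)\le q(x)-\eta$.
- For $x\ge3$, change only the coordinate $s$ of a minimizer for $m(3)$. This gives $m(x)\le L(x-3)\le q(x)-\eta$.

Hence $m\le q$, and Proposition 1(i) applies. We also record that

$$m(x)<q(x)\quad\text{for all }x>0,\text{ if }\eta>0. \tag{B.1}$$

**If some $\alpha$ is not good, then $F$ is not surjective.** By Lemma 1 and Proposition 1(i), it omits the nonempty rectangle

$$|x-x_\alpha|\le2^{-p-1},\qquad \eta<y<2^{-p}. \tag{B.2}$$

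**Behaviour at infinity.** The network $F_\infty$ is given by (2.1) with the $\Lambda$-Lipschitz functions $g_\infty$ and $q_\infty(x)=Rx$. By Proposition 1(iii), it vanishes only at the origin. Homogeneity gives a constant $c>0$ such that

$$|F_\infty(\xi)|\ge c|\xi|. \tag{B.3}$$

In particular, $|F(\xi)|\to\infty$ as $|\xi|\to\infty$. The function $m$ associated with $g_\infty$ is at most $Lx$, which is less than $Rx$ for $x>0$. By Proposition 1(ii), every nonzero point is a stable value of $F_\infty$.

**Size of the weights.** Take $\eta=0$, and write the neurons for the breakpoint $\frac12$ of $q$ using $|2r\pm1|$. Every affine form in $F$ then has integer coefficients of absolute value at most $4$ and involves at most three inputs. The output coefficients are polynomially bounded multiples of $\frac14$. Multiply $F$ by $4$, and replace each neuron by polynomially many copies whose output vectors are signed coordinate vectors. This proves (a). Together with Section B.1, it proves completeness.

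For Corollary 1, take $\eta=0$ and a formula with $O(1)$ clauses and $p+O(1)$ variables for which $\alpha$ is good exactly when $\alpha_p=1$. Before any duplication of neurons, $F$ has $O(p)$ neurons. The points $x_\alpha$ alternate between good and not good. Each good one gives a vertical line contained in the range. These lines separate the $2^{p-1}$ omitted rectangles (B.2). ∎

### B.4 Proof of Theorem 1(b)

**Lemma 2.** *Let $f$ be a shallow network with two outputs. Suppose that every point is a stable value of $f$, and every nonzero point is a stable value of $f_\infty$. Then all networks with sufficiently close parameters are surjective.*

*Proof.* Let $\theta$ be the parameters of $f$, and put

$$h_\theta(\xi,t)=\sum_i v_i[w_i\cdot\xi+c_it]_+ .$$

This equals $tf(\xi/t)$ for $t>0$ and $f_\infty(\xi)$ for $t=0$. Thus $y$ is a stable value of $h_\theta(\cdot,t)$ for every $(y,t)$ in the compact hemisphere $|y|^2+t^2=1$, $t\ge0$.

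If $(\theta',y',t')$ is close enough to $(\theta,y,t)$, Definition 1 applies to $h_{\theta'}(\cdot,t')+y-y'$. Hence $h_{\theta'}(\cdot,t')$ takes the value $y'$. A finite cover of the hemisphere gives one neighbourhood of $\theta$ that works for all $(y',t')$. The points with $t'>0$ give surjectivity. ∎

Take $\eta=2^{-p-1}$, $\delta=2^{-p-3}$ and $\varepsilon=\delta/(4K)$. The function $\chi(t)=\frac12(|t+1|-|t-1|)$ clips $t$ to $[-1,1]$. Define

$$\widehat F=F+\delta\big(\chi(u_1/\varepsilon),\ \chi(u_2/\varepsilon)\big).$$

This is a shallow network computable in polynomial time, and $\widehat F_\infty=F_\infty$.

Suppose that every $\alpha$ is good. The restriction of $\widehat F$ to $u=0$ is an instance of Proposition 1 with the same $m$ and $q$. By (B.1), every point other than $y^\circ=(0,q(0))$ is a stable value of this restriction, and hence of $\widehat F$. On the square $\|u\|_\infty\le\varepsilon$, with all other inputs zero,

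$$\widehat F-y^\circ=\frac{\delta}{\varepsilon}u-\|u\|_1\,(1,K).$$

The coordinates of the last term have absolute value at most $\delta/2$. The strict Poincaré–Miranda conditions hold, so $y^\circ$ is stable too. By Lemma 2, all nearby networks are surjective.

Suppose that $\alpha$ is not good. The closed square of radius $\delta$ about $y^*=(x_\alpha,3\cdot2^{-p-2})$ lies in (B.2). Hence $\widehat F$ omits $y^*$. By continuity and (B.3), there is $c'>0$ such that

$$|\widehat F(\xi)-y^*|\ge c'(1+|\xi|)\qquad\text{for all }\xi .$$

A sufficiently small change of parameters changes $\widehat F(\xi)$ by at most $\frac12c'(1+|\xi|)$ for all $\xi$. Thus all nearby networks omit $y^*$. ∎

## C Proof of Theorem 2

### C.1 Reductions and notation

Using $[t]_+=(t+|t|)/2$ and merging parallel normals, write

$$f(\xi)=A\xi+\sum_j\kappa_j|\omega_j\cdot\xi| .$$

There are at most $N$ terms, each $\kappa_j\in\mathbb R^2$ is nonzero, and the hyperplanes $\omega_j^\perp$ are distinct. A *cell* is the closure of a component of the complement of these hyperplanes. On a cell $C$, the map $f$ agrees with a linear map $J_C$. Every segment is covered by at most $N+1$ cells.

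Let $V_0=\bigcap_j\omega_j^\perp$. If $AV_0\ne\{0\}$, all cell images are convex cones containing a common line. Two of them then cover the range. Otherwise $f$ factors through $\mathbb R^d/V_0$, and we may assume that $V_0=\{0\}$. The cells are then pointed. If $d\le2$, there are at most $2N$ cells. We therefore assume $d\ge3$.

Let $\mathcal H$ consist of the hyperplanes $\omega_j^\perp$ and all hyperplanes of the form

$$(\omega_i^\perp\cap\omega_j^\perp)+(\omega_{i'}^\perp\cap\omega_{j'}^\perp).$$

Thus $|\mathcal H|=O(N^4)$. Let $\mathcal E$ be the finite family obtained by closing $\mathcal H\cup\{\ker J_C:J_C\ne0\}$ under intersection. The size of $\mathcal E$ plays no role.

Let $V$ be $\mathbb R^d$ or a hyperplane in $\mathcal E$. A point is *generic in $V$* if it lies in $V$ and every member of $\mathcal E$ containing it contains $V$. A segment is *generic in $V$* if its endpoints are generic and it avoids all members of $\mathcal E$ that lie in $V$ with codimension at least two. Given one generic endpoint, an open dense set of choices for the other gives a generic segment. We use two facts.

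**(G1)** If $f$ vanishes at a generic point of $V$, it vanishes on a neighbourhood of that point in $V$. Indeed, a cell $C$ containing the point contains such a neighbourhood, and $\ker J_C\supset V$.

**(G2)** A generic segment has finitely many nongeneric points. For each such point $\gamma$, the smallest member of $\mathcal E$ containing $\gamma$ has codimension one in $V$.

For a subspace $G$ of codimension two in $\mathbb R^d$, put

$$E_G(\xi)=\sum_{j:\,G\subset\omega_j^\perp}\kappa_j|\omega_j\cdot\xi|.$$

On any hyperplane $H\supset G$, this is a fixed vector times $\operatorname{dist}(\xi,G)$. In particular, it is linear on each of the two halves into which $G$ divides $H$.

### C.2 Distinguished directions

Fix a point $\xi_0$, generic in $\mathbb R^d$, with $f(\xi_0)\ne0$. For each $H\in\mathcal H$, fix a point $\zeta_H$ that is generic in $H$. We call the following directions *anchors*, ignoring zero vectors.

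1. The directions of $f(\xi_0)$ and of all $\pm\kappa_j$.
2. For $H\in\mathcal H$ with $f(\zeta_H)=0$, the directions of $f$ on the two sides of $H$ near $\zeta_H$. Each is constant, by (G1) and linearity on that side.
3. For distinct $H,H'\in\mathcal H$ and $G=H\cap H'$, the direction of $E_G$ on $H\setminus G$.
4. For the same $H,H',G$, choose one half of $H$ and one half of $H'$. There is a unique linear map $B$ for which $B+E_G$ vanishes on both chosen halves. Include the directions of $B+E_G$ immediately on either side of the chosen half of $H'$. Each is again constant.

There are $O(|\mathcal H|^2)=O(N^8)$ anchors.

**Lemma 3.** *Suppose that $H=\ker J_C$ is a hyperplane outside $\mathcal H$, and that $C\cap H$ has dimension $d-1$. Then each direction in the range of $J_C$ lies in an arc that contains an anchor and is covered by the images of $C$ and one other cell.*

*Proof.* The pointed cone $C\cap H$ has dimension at least two, so it has two facets with different spans. Each lies in some $\omega_j^\perp$. If each lay in two of these hyperplanes, the sum $H$ of their spans would belong to $\mathcal H$. Hence some facet lies in exactly one hyperplane $\omega_j^\perp$.

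Choose a point $\gamma$ of that facet lying in no other $\omega_i^\perp$. Orient $\omega_j$ to be nonnegative on $C$, and write $J_C\xi=(\mu\cdot\xi)e$. For small $\nu$,

$$f(\gamma+\nu)=(\mu\cdot\nu)e+2[-\omega_j\cdot\nu]_+\,\kappa_j .$$

The vectors $\mu$ and $\omega_j$ are independent. The images of the two cells at $\gamma$ therefore cover $\mathbb Re+\mathbb R_{\ge0}\kappa_j$. If $\kappa_j$ is parallel to $e$, the directions of $\pm e$ are anchors. Otherwise this cone is a half-plane containing $\pm e$ and $\kappa_j$. ∎

**Lemma 4.** *Suppose that $f(\xi)\ne0$ and that $[\xi,\xi_0]$ is generic in $\mathbb R^d$. Then the direction of $f(\xi)$ lies in an arc that contains an anchor and is covered by the images of at most $2N+3$ cells.*

*Proof.* We follow at most two segments, stopping on each just before the first zero of $f$. The output direction varies continuously up to that point.

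*The first segment.* Move from $\xi$ toward $\xi_0$. If no zero is met, we reach an anchor of type 1. Otherwise let $\zeta$ be the first zero. By (G1), it is not generic in $\mathbb R^d$. By (G2), it is generic in a hyperplane $H\in\mathcal E$. Thus $f$ vanishes near $\zeta$ in $H$, and the cell $C$ from which we arrive has $\ker J_C=H$.

If $H\notin\mathcal H$, Lemma 3 finishes the proof. Assume that $H\in\mathcal H$. The output direction is constant near $\zeta$ on the side of arrival, so we may continue from any point there.

*A guide inside $H$.* Move $\zeta$ slightly within $H$ so that $[\zeta,\zeta_H]$ is generic in $H$. At a nongeneric point $\gamma$ of this segment, let $G\subset H$ be the subspace given by (G2). The hyperplanes $\omega_j^\perp$ through $\gamma$ are exactly those containing $G$. Hence, on a neighbourhood of $\gamma$ in $\mathbb R^d$,

$$f=B+E_G\qquad\text{for some linear map }B. \tag{C.1}$$

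If $f$ vanishes on the segment just before $\gamma$, then (G1) shows that $B+E_G$ vanishes on the corresponding half of $H$. Since $B$ is odd and $E_G$ is even, $B+E_G=2E_G$ on the other half.

If $f$ vanishes on all of $[\zeta,\zeta_H]$, put $\zeta'=\zeta_H$. Otherwise the initial interval of zeros ends at a nongeneric point. Choose $\zeta'$ just beyond that point, before any further nongeneric point. Then $f(\zeta')=2E_G(\zeta')\ne0$. As $E_G$ is nonzero on $H$, we have $G=H\cap\omega_j^\perp$ for some $j$. Thus the direction of $f(\zeta')$ is an anchor of type 3.

In both cases, $f$ vanishes just before every nongeneric point of $[\zeta,\zeta']$.

*The second segment.* Choose a generic point $\xi'$ close to $\zeta$, on the side of arrival, such that $[\xi',\zeta']$ avoids all members of $\mathcal E$ of codimension at least two in $\mathbb R^d$. Take $\xi'$ so close that the following holds. Whenever this segment crosses a hyperplane $H'\ne H$ of $\mathcal E$, the guide $[\zeta,\zeta']$ crosses $H'$ at a point $\gamma$, and both crossings lie in the neighbourhood where (C.1) holds. This is possible because $\mathcal E$ is finite and $\zeta,\zeta'\notin H'$.

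Move from $\xi'$ toward $\zeta'$. If no zero occurs before $\zeta'$, we reach an anchor of type 2 or 3. Otherwise, as on the first segment, the first zero is generic in a hyperplane $H'\ne H$. The map $f$ vanishes nearby in $H'$, and $H'$ is the kernel of the linear map on the cell of arrival.

If $H'\notin\mathcal H$, apply Lemma 3. If $H'\in\mathcal H$, then (C.1) holds there with $G=H\cap H'$. The function $B+E_G$ vanishes on a half of $H$ and on a half of $H'$. The direction of arrival is therefore an anchor of type 4.

Each segment uses at most $N+1$ cells, and Lemma 3 adds at most one. ∎

### C.3 The cover and the certificate

Fix an anchor. For each family of at most $2N+3$ cells, consider the directions covered by their images, and take the connected component containing the anchor, if there is one. This gives finitely many arcs through a common point, possibly including the whole circle. At most two of them have the same union as all of them: take those extending farthest clockwise and counterclockwise.

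Doing this for every anchor selects $O(N^9)$ cells. By Lemma 4, their images contain $f(\xi)$ for a dense subset of $\{\xi:f(\xi)\ne0\}$. The union of these images is closed and contains zero, so it is the whole range.

For membership in NP, note that each cell has generators of polynomial bit size [8, Theorem 10.2]. This also holds before the quotient in Section C.1. A finitely generated cone in the plane is generated by at most four of its given generators, and it is the union of the cones spanned by pairs of those four.

A surjective network therefore has a list of polynomially many rational input segments, of polynomial bit size, whose images meet every open ray from the origin. Conversely, such a list proves surjectivity by homogeneity. To verify it, split each segment into its at most $N+1$ linear pieces and check that the resulting planar cones cover the plane. This takes polynomial time, by sorting their boundary directions. ∎

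## D Proof of Theorem 3

**Upper bounds.** Section B.1 gives membership in $\Pi_2^P$. With one output, a network is surjective exactly when it is unbounded above and below. Two activation patterns certify this, and both can be checked by linear programming. Theorem 2 gives the remaining NP upper bound.

**Padding.** The identity $t=[t]_+-[-t]_+$ allows us to add a hidden layer, or to pass a new input to a new output. Both operations preserve the answer and introduce no biases. The NP lower bounds therefore follow from the bias-free one-output result of [2]. With biases, the $\Pi_2^P$ lower bounds follow from Theorem 1. Two bias-free cases remain.

**One hidden layer and three outputs.** The network of Section B.3 has the form $F(\xi)=\sum_i v_i|w_i\cdot\xi+c_i|$. Define the bias-free network

$$\widetilde F(\xi,t)=\Big(\sum_i v_i|w_i\cdot\xi+c_it|,\ t\Big).$$

For $t\ne0$ it equals $(|t|F(\xi/t),t)$. If $\widetilde F$ is surjective, taking $t=1$ shows that $F$ is surjective. If $F$ is surjective, the range of $\widetilde F$ contains every point with nonzero last coordinate. Since the range is closed, it is $\mathbb R^3$.

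**Two hidden layers and two outputs.** Use the formula of Section B.2. For inputs $t,u\in\mathbb R$ and $\beta\in\mathbb R^{n_0}$, set

$$P=t-2\sum_i\big|\,|\beta_i|-|t|\,\big|-2\sum_h[-t-S_h(\beta)]_+ .$$

By (1.1), $P$ is shallow and bias-free. Let $d_1,\dots,d_5$ be $(1,2^p)$, $(0,1)$, $(-1,0)$, $(0,-1)$, $(1,0)$, respectively. Define

$$
f=\Big([P]_+,\ \ [P-|u|]_++\sum_{j=1}^p2^{j-1}\big[P-2[-\beta_j]_+\big]_+\Big)
+\sum_{j=1}^5d_j\big[-t-|u+jt|\big]_+ .
$$

This network is bias-free and has two hidden layers.

For $t\le0$, the first summand vanishes. For fixed $t<0$, the second traces $|t|$ times the polygonal path $0,d_1,\dots,d_5,0$ as $u$ varies. Thus the inputs with $t\le0$ cover exactly the complement of the open cone $\{0<y<2^px\}$.

For $t>0$, the second summand vanishes, and $f=0$ unless $P>0$. Suppose that $P>0$. Then $e=\sum_i\big||\beta_i|-t\big|<t/2$, so $|\beta_i|>t/2$ for every $i$. The sign vector $\sigma$ of $\beta$ satisfies $\Phi$, because a false clause would give $[-t-S_h]_+\ge2t-e$ and hence $P<0$. Since $P\le t$, we obtain

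$$f=\big(P,\ \nu P+[P-|u|]_+\big),\qquad \nu=\sum_{j\le p:\ \sigma_j=1}2^{j-1}.$$

Conversely, for any satisfying assignment $\sigma$, the choice $\beta=t\sigma$ gives $P=t$. Apart from the origin, the inputs with $t>0$ therefore cover exactly the cones

$$\{x>0,\ \nu x\le y\le(\nu+1)x\}$$

whose index $\nu$ encodes a good $\alpha$. Hence $f$ is surjective if and only if every $\alpha$ is good. ∎
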